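\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{exam}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Joint laws of convex functions of a Gaussian vector}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By Ehrhard's inequality, a convex function of a Gaussian vector has the law of a convex function of one normal variable. We study the corresponding problem for several convex functions. We prove that any $N$ finite expectations under their joint law, or under a weak limit of such laws, are reproduced exactly by convex functions of $N$ normal variables. Hence the best joint tail bounds under a covariance constraint are attained in bounded dimension, and the normal coordinates of a limit law can be obtained from affine functions. In contrast, the whole law of two convex functions cannot be reproduced in bounded dimension. For norms, no reduction that preserves evenness has a computable dimension bound, and the validity of linear inequalities between covariances is undecidable.
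\end{abstract}

\section{Introduction}
Throughout, $Z$ is a standard Gaussian vector, of the dimension required by the function applied to it. We write $\gamma_n$ for its law on $\R^n$, $\xi$ for a standard normal variable and $\Phi$ for the distribution function of $\xi$. Convex functions are finite everywhere, and constants count as normal variables.

Paouris and Valettas \cite{PV} discovered that the lower tail of a convex function $f(Z)$ is sub-Gaussian at the scale of its standard deviation. Chen \cite{Chen} later obtained the sharp form
\begin{equation}\label{chen}
E\exp\big(Ef(Z)-f(Z)\big)\le \exp\big(\tfrac12\Var f(Z)\big).
\end{equation}
This phenomenon is explained by the following consequence of Ehrhard's inequality \cite{Ehrhard}; see \cite[Lemma 2.2]{Valettas}.

\medskip
\noindent{\bf Theorem A.} {\it For every convex $f:\R^n\to\R$ there is a non-decreasing convex $f^*:\R\to\R$ such that $f(Z)$ and $f^*(\xi)$ have the same law.}
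\medskip

Thus every question about the law of one convex function can be studied on the real line. Dung \cite{Dung} took up the case of a vector $F=(f_1,\dots,f_d)$. Under growth assumptions and a sign condition on twice iterated covariance kernels, he proved that
\begin{equation}\label{dung}
P\big(f_i(Z)-Ef_i(Z)\le -t_i,\ i=1,\dots,d\big)\le\exp\left(-\frac{|t|^2}{2\|\Sigma\|_{\rm op}}\right),\qquad t\in\R^d_+,
\end{equation}
where $\Sigma$ is the covariance matrix of $F(Z)$. For convex $f_i$, the same bound follows by applying \eqref{chen} to $\sum\theta_if_i$ with $\theta\in\R^d_+$. Such arguments pass through one scalar function at a time. To treat the joint law itself, one needs a version of Theorem A for vectors. In this paper we find such a version and describe its limits.

Call a map $F:\R^n\to\R^d$ {\it convex} if all its coordinates are convex, and let $\mu_F$ be the law of $F(Z)$. Put
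\[
\cC_d(n):=\{\mu_F:\ F:\R^n\to\R^d\text{ is convex}\},\qquad \cC_d:=\text{the weak closure of }\bigcup_{n\ge1}\cC_d(n).
\]
The class $\cC_d$ contains all joint limits, after centering and scaling, of norms of Gaussian vectors, maxima of finite Gaussian processes, largest eigenvalues of Gaussian Hermitian matrices and free energies with Gaussian disorder. Our main result characterizes it.

\begin{thm}\label{main}
For a probability measure $\mu$ on $\R^d$, the following are equivalent.

\noindent (i) $\mu\in\cC_d$.

\noindent (ii) For every $N\ge1$ and all $\mu$-integrable Borel functions $\varphi_1,\dots,\varphi_N$ on $\R^d$, there is a convex map $G:\R^N\to\R^d$ such that each $\varphi_j(G(Z))$ is integrable and
\begin{equation}\label{match}
E\varphi_j(G(Z))=\int\varphi_j\,d\mu,\qquad j=1,\dots,N.
\end{equation}
In this case, for any such $\varphi_1,\dots,\varphi_N$, the measure $\mu$ is a mixture of the laws $\mu_G$ of convex maps $G:\R^N\to\R^d$ that satisfy \eqref{match}.
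\end{thm}

So an inequality between $N$ expectations, linear or not, holds for convex maps in all dimensions as soon as it holds in dimension $N$. It then holds for all limit laws as well, with no assumption of continuity or uniform integrability. The dimension $N$ cannot be replaced by $N-4$ (Example \ref{sharp}). For the problem behind \eqref{dung} we obtain the following, where $\preceq$ is the order of positive semidefinite matrices.

\begin{cor}\label{tail}
Let $\Sigma$ be a positive semidefinite $d\times d$ matrix and let $A\subset\R^d$ be closed. The supremum of $P(F(Z)-EF(Z)\in A)$ over all $n$ and all square integrable convex maps $F:\R^n\to\R^d$ with $\Cov F(Z)\preceq\Sigma$ is attained with $n=d(d+3)/2$.
\end{cor}

A convex function can be asymptotically normal while being far from every affine function, as $(|z|^2-n)/\sqrt{2n}$ shows. The next theorem says that joint laws do not detect the difference. It also gives an exact form of Theorem A when at most one coordinate is not normal.

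\begin{thm}\label{split}
Let $X=(X_1,\dots,X_d)$ have a law in $\cC_d$, and let $1\le r\le d$. Assume that $X_1,\dots,X_r$ are normal or, more generally, that for each $i\le r$ there is $\theta\in\R^d_+$ with $\theta_i>0$ for which $\langle\theta,X\rangle$ is normal.

\noindent (i) There are convex maps $G_l$, whose first $r$ coordinates are affine, such that $G_l(Z)\to X$ in law.

\noindent (ii) If $r\ge d-1$, then $X$ has the law of $G(Z)$ for a convex map $G:\R^d\to\R^d$ whose first $d-1$ coordinates are affine functions of $z_1,\dots,z_{d-1}$.
\end{thm}

With two non-normal coordinates, the whole law can no longer be reproduced in bounded dimension. To measure how well it can be approximated, let $k_d(\varepsilon)$ be the least $k\geq1$ such that every $\mu\in\cC_d$ with $\int|x|^4d\mu\le1$ is within quadratic Wasserstein distance $\varepsilon$ of a law in $\cC_d(k)$.

\begin{thm}\label{whole}
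(i) If $n>3^k$, then the joint law of the two norms
\[
\max_{j\le n}2^{-j}|Z_j|\qquad\text{and}\qquad\max_{j\le n}|Z_j|
\]
does not belong to $\cC_2(k)$.

\noindent (ii) For $0<\varepsilon\le1$ we have $k_d(\varepsilon)\le C_d\,\varepsilon^{-2d}$, where $C_d$ depends only on $d$. If $d\ge8$, we also have $k_d(\varepsilon)\ge c\,\varepsilon^{-1/32}$, where $c>0$ is absolute.
\end{thm}

In geometric applications the convex functions are often norms, and one would like the reduction to preserve evenness. This fails even if we only ask to approximate the covariance matrix.

\begin{thm}\label{norms}
(i) No algorithm decides, given $d$ and a rational $d\times d$ matrix $(c_{ij})$, whether
\begin{equation}\label{lin}
\sum_{i,j=1}^dc_{ij}\Cov\big(\|Z\|_{(i)},\|Z\|_{(j)}\big)\ge0
\end{equation}
holds for all $n$ and all norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(d)}$ on $\R^n$.

\noindent (ii) No computable function $k(d,m)$ has the following property: for all $n$ and all norms $\|\cdot\|_{(1)},\dots,\|\cdot\|_{(d)}$ on $\R^n$ with $\Var\|Z\|_{(i)}\le1$, there are even, square integrable convex functions $g_1,\dots,g_d$ on $\R^{k(d,m)}$ such that
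\[
\big|\Cov(g_i(Z),g_j(Z))-\Cov\big(\|Z\|_{(i)},\|Z\|_{(j)}\big)\big|\le1/m,\qquad i,j=1,\dots,d.
\]
\end{thm}

All proofs are given in Section \ref{proofs}. We first comment on earlier work and give two examples.

\begin{rem}
Theorem \ref{main} belongs to the family of localization theorems. In the theorem of Lov\'asz and Simonovits \cite{LS}, and in its extension to several constraints by Fradelizi and Gu\'edon \cite{FG}, the low-dimensional pieces are in general not Gaussian, so they do not stay within our problem. We use a discrete form of Eldan's stochastic localization \cite{Eldan}. The idea of moving only in directions that leave a given integral unchanged, until the rank drops, is that of Eldan, Koehler and Zeitouni \cite{EKZ}, who applied it to Ising models. Klartag \cite{Klartag} obtained a related decomposition of the Gaussian measure into Gaussian measures of low rank. Dimension reduction in Gaussian space has also been studied for noise stability and for polynomials \cite{DMN,GKR,HT}. Those reductions are not required to preserve convexity.
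\end{rem}

\begin{rem}
Theorem \ref{split}(i) implies that $(X_1,\dots,X_r)$ is a Gaussian vector, in analogy with the theorem of Peccati and Tudor \cite{PT} on Wiener chaos. Part (ii) describes how an arbitrary further coordinate can depend on this vector. For instance, let $X'=(X_1,\dots,X_{d-1})$ be centered Gaussian with invertible covariance matrix, and let $EX_d^2<\infty$. Then $X_d$ is independent of $X'$ if and only if
\[
\Cov(X_d,|X'|^2)=0\qquad\text{and}\qquad\Cov(X_d,X_i)=0,\quad i<d.
\]
To prove sufficiency, write $X'=LZ$ and $X_d=g(Z,\xi)$, with $L$ invertible and $g$ convex, and put $\bar g(x)=Eg(x,\xi)$. The first covariance is $\int\tr(L^\intercal L\,\nabla^2\bar g)\,d\gamma_{d-1}$, where the Hessian is a positive semidefinite measure. So $\bar g$ is affine, and the other conditions make it constant. Then $g(\cdot,u)$ is affine for every $u$. By convexity its slope does not depend on $u$, so the slope is zero.
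\end{rem}

\begin{rem}
For general convex functions, the analogue of \eqref{lin} just says that the symmetric part of $(c_{ij})$ is positive semidefinite. For norms, Lemma \ref{even} shows that the relevant object is the completely positive semidefinite cone of Laurent and Piovesan \cite{LP}. Its relation to quantum correlations is known; see Sikora and Varvitsiotis \cite{SV}. The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen \cite{MIP}, stated below as Theorem B.
\end{rem}

\begin{rem}
Corollary \ref{tail} does not give the supremum in closed form, and the exponents in Theorem \ref{whole}(ii) do not match. We also do not know whether every law in $\cC_d$ comes from a convex map on an infinite-dimensional Gaussian space.
\end{rem}

\begin{exam}
Let $K_1,\dots,K_d\subset\R^n$ be nonempty closed convex sets and let $N=2^d-1$. Apply Theorem \ref{main} to $f_i={\rm dist}(\cdot,K_i)$ and the functions $\prod_{i\in I}1_{\{x_i\le0\}}$. We obtain closed convex sets $L_i=\{g_i\le0\}\subset\R^N$ with
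\[
\gamma_N\Big(\bigcap_{i\in I}L_i\Big)=\gamma_n\Big(\bigcap_{i\in I}K_i\Big)\qquad\text{for all nonempty }I\subset\{1,\dots,d\}.
\]
\end{exam}

\begin{exam}\label{sharp}
Let $\mu=\gamma_d$, and take the $N=d+3$ functions $x_1,\dots,x_d$, $\sum x_i^3$, $|x|^2$, $|x|^4$. Suppose that a convex map $G:\R^k\to\R^d$ satisfies \eqref{match}. By Lemma \ref{skew} below, $G$ is linear. Its covariance matrix satisfies $\tr\Sigma=d$ and $(\tr\Sigma)^2+2\tr\Sigma^2=d^2+2d$. Hence $\Sigma=I$ and $k\ge d=N-3$.
\end{exam}

\section{Proofs}\label{proofs}
The first lemma writes $\gamma_n$ as a mixture of Gaussian measures of rank at most $N$ which nearly preserve $N$ given integrals. It does not involve convexity.

\begin{lem}\label{needle}
Let $h_1,\dots,h_N$ be $\gamma_n$-integrable Borel functions and let $\varepsilon>0$. There is a random affine map $L:\R^N\to\R^n$ such that, for $Y\sim\gamma_N$ independent of $L$, the vector $L(Y)$ has law $\gamma_n$ and
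\begin{equation}\label{approx}
\sum_{j=1}^NE\,\Big|E[h_j(L(Y))\mid L]-Eh_j(Z)\Big|\le\varepsilon.
\end{equation}
\end{lem}

\begin{proof}
If $L(Y)\sim\gamma_n$, replacing $h_j$ by $h_j'$ changes the $j$-th term of \eqref{approx} by at most $2\|h_j-h_j'\|_{L^1(\gamma_n)}$. We may therefore assume that each $h_j$ is smooth and compactly supported, with $\|\nabla^2h_j\|_{\rm op}\le K$. For $m\in\R^n$ and $S\succeq0$, put
\[
H_j(m,S):=Eh_j(m+S^{1/2}Z).
\]

Fix $\delta>0$. We define a Markov chain that starts at $(m,S)=(0,I)$ and stops when ${\rm rank}\,S\le N$. If ${\rm rank}\,S>N$, the range of $S$ contains a unit vector $v$ orthogonal to the $N$ vectors $\nabla_mH_j(m,S)$. For a Borel choice of $v$, normalize the first nonzero column of the orthogonal projection onto the subspace of admissible vectors. Let $t$ be the largest number in $[0,\delta]$ with $S-tvv^\intercal\succeq0$. The next state is
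\[
(m+\sqrt t\,\zeta v,\ S-tvv^\intercal),
\]
where $\zeta$ is a new independent standard normal variable.

Each step lowers $\tr S$ by $t$, so the sum of all the numbers $t$ is at most $n$. Since $v$ lies in the range of $S$, a step with $t<\delta$ lowers the rank. Hence the chain stops after at most $n+n/\delta$ steps, in a state $(m_*,S_*)$.

Averaging $N(m+\sqrt t\,\zeta v,S-tvv^\intercal)$ over $\zeta$ gives $N(m,S)$. Consequently, the average of $N(m_*,S_*)$ is $\gamma_n$, and each $H_j$ is a martingale along the chain. To estimate one increment, put $\psi(s):=H_j(m+sv,S-tvv^\intercal)$. Then $|\psi''|\le K$ and
\[
E\psi'(\sqrt t\,\zeta)=\langle v,\nabla_mH_j(m,S)\rangle=0.
\]
Two applications of the Gaussian Poincar\'e inequality give
\[
\Var\psi(\sqrt t\,\zeta)\le tE\psi'(\sqrt t\,\zeta)^2=t\Var\psi'(\sqrt t\,\zeta)\le K^2t^2\le K^2\delta t.
\]
Summing over the steps, we get $E(H_j(m_*,S_*)-Eh_j(Z))^2\le K^2\delta n$. Write $S_*=AA^\intercal$ with a measurably chosen $n\times N$ matrix $A$. For small $\delta$, the map $L(y):=m_*+Ay$ satisfies \eqref{approx}.
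\end{proof}

Let $\cF_k$ be the Polish space of convex maps $\R^k\to\R^d$, with the topology of locally uniform convergence. The map $G\mapsto\mu_G$ is continuous on it. If $g$ is convex and $p$ is a subgradient at $x$, then $g\ge g(x)$ on $\{z:\langle p,z-x\rangle\ge0\}$. Therefore
\begin{equation}\label{half}
P\big(g(Z)\ge g(x)\big)\ge\Phi(-|x|).
\end{equation}

\begin{lem}\label{compact}
A subset of $\cF_k$ is relatively compact if the corresponding laws $\mu_G$ are tight.
\end{lem}

\begin{proof}
By \eqref{half} and tightness, the coordinates $g_i$ are uniformly bounded above on every ball. Tightness also gives an $R$ such that each $G$ satisfies $|G(x)|\le R$ at some point with $|x|\le R$. By convexity, the $g_i$ are then uniformly bounded and uniformly Lipschitz on every ball, and the Arzel\`a--Ascoli theorem applies.
\end{proof}

\noindent{\bf Proof of Theorem \ref{main}.} Fix a sequence $\omega_1,\omega_2,\dots$ of bounded continuous functions that determines weak convergence on $\R^d$. If (ii) holds, we apply it to $\omega_1,\dots,\omega_N$ and let $N\to\infty$ to obtain (i).

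Conversely, let $\mu$ be the weak limit of $\mu_l=\mu_{F_l}$, where the maps $F_l$ are convex. By tightness, there is a continuous $V\ge0$, tending to infinity at infinity, with $b:=\sup_l\int V\,d\mu_l<\infty$. For a probability measure $\pi$ on $\cF_N$, write $\bar\pi:=\int\mu_G\,\pi(dG)$, and let
\[
\Pi:=\Big\{\pi:\ \int V\,d\bar\pi\le b\Big\}.
\]
The function $G\mapsto\int V\,d\mu_G$ is lower semicontinuous, and its sublevel sets are compact by Lemma \ref{compact}. So $\Pi$ is weakly compact, by Markov's inequality and Prokhorov's theorem. For $\varphi=(\varphi_1,\dots,\varphi_N)$, define
\[
J(\pi,\varphi):=\sum_{j=1}^N\int\Big|\int\varphi_j\,d\mu_G-\int\varphi_j\,d\bar\pi\Big|\,\pi(dG).
\]

Suppose first that the $\varphi_j$ are bounded and continuous. Then $J(\cdot,\varphi)$ is continuous, as is $\pi\mapsto\bar\pi$. Apply Lemma \ref{needle} with $h_j=\varphi_j\circ F_l$ and $\varepsilon=1/l$. The random map $F_l\circ L$ is convex. Its law $\pi_l$ on $\cF_N$ satisfies $\bar\pi_l=\mu_l$ and $J(\pi_l,\varphi)\le1/l$. Any limit point $\pi$ of $(\pi_l)$ in $\Pi$ satisfies $\bar\pi=\mu$ and $J(\pi,\varphi)=0$.

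Now let the $\varphi_j$ be merely $\mu$-integrable. On the compact set $\Pi_\mu:=\{\pi\in\Pi:\bar\pi=\mu\}$ we have
\[
|J(\pi,\varphi)-J(\pi,\varphi')|\le2\sum_{j=1}^N\|\varphi_j-\varphi_j'\|_{L^1(\mu)}.
\]
Bounded continuous functions are dense in $L^1(\mu)$. Hence $J(\cdot,\varphi)$ is a uniform limit on $\Pi_\mu$ of continuous functions with minimum zero, and so it vanishes at some $\pi\in\Pi_\mu$. This means that $\mu=\int\mu_G\,\pi(dG)$ and that $\pi$-almost every $G$ satisfies \eqref{match}.\hfill$\square$

\medskip
\noindent{\bf Proof of Corollary \ref{tail}.} We may assume that $EF(Z)=0$. Apply Theorem \ref{main} to $\mu_F$ and the $N=d(d+3)/2$ functions $x_i$ and $x_ix_j$, $i\le j$. The mixture has a component $G\in\cF_N$ with the same mean and covariance as $F$ and with $\mu_G(A)\ge\mu_F(A)$. So there is a maximizing sequence of centered maps in $\cF_N$. By Lemma \ref{compact}, it has a limit point $G$. This map is centered by uniform integrability, and $\Cov G(Z)\preceq\Sigma$ by Fatou's lemma. Since $A$ is closed, $G$ attains the supremum.\hfill$\square$

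\medskip
For Theorem \ref{split} we need to recognize affine functions from finitely many expectations. The inequality in the next lemma is van Zwet's comparison of skewness \cite{vZ} combined with Theorem A. We give the proof because we need the case of equality.

\begin{lem}\label{skew}
If $g:\R^k\to\R$ is convex and $E|g(Z)|^3<\infty$, then $E(g(Z)-Eg(Z))^3\ge0$, with equality only if $g$ is affine.
\end{lem}

\begin{proof}
We may assume that $g(Z)$ has mean $0$ and variance $1$. Let $g^*$ be given by Theorem A, and suppose first that it is not the identity. The set $\{x:g^*(x)<x\}$ is an open interval $(a,b)$. It is neither empty nor all of $\R$, because $Eg^*(\xi)=0$. Let $p$ be a polynomial with
\[
p'(x)=(x-a)(x-b),\qquad p'(x)=x-b\qquad\text{or}\qquad p'(x)=a-x,
\]
according as both endpoints, only $b$, or only $a$ are finite. Thus $p$ decreases strictly on $(a,b)$ and increases outside it. Since $g^*$ is non-decreasing and fixes the finite endpoints, we have $p(g^*(x))\ge p(x)$ for all $x$, strictly on $(a,b)$. Hence $Ep(g^*(\xi))>Ep(\xi)$. The first two moments of $g^*(\xi)$ and $\xi$ agree, so $p$ is cubic and $Eg(Z)^3>0$.

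If $g^*$ is the identity, then $g(Z)$ is standard normal and \eqref{half} gives $g(x)\le|x|$. By convexity, $g$ is $1$-Lipschitz, so $E|\nabla g(Z)|^2\le1=\Var g(Z)$. This is equality in the Gaussian Poincar\'e inequality, and therefore $g$ is affine.
\end{proof}

\noindent{\bf Proof of Theorem \ref{split}.} For $i\le r$, let $\theta^{(i)}$ be the vector in the hypothesis. Apply Theorem \ref{main} to $\omega_1,\dots,\omega_l$ together with the functions $\langle\theta^{(i)},x\rangle^p$, where $i\le r$ and $p=1,2,3$. The resulting maps satisfy $G_l(Z)\to X$ in law. Each $\langle\theta^{(i)},G_l\rangle$ is convex and has third central moment zero, so it is affine by Lemma \ref{skew}. A sum of convex functions is affine only if every summand is affine. This proves (i).

For (ii), take $l\geq d$. After a rotation, the first $d-1$ coordinates of $G_l$ depend only on $x=(z_1,\dots,z_{d-1})$. Write the last coordinate as $g(x,y)$, let $Y$ be standard Gaussian in the remaining variables, and put
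\[
g^*(x,u):=\min\{s:\ P(g(x,Y)\le s)\ge\Phi(u)\},\qquad u\in\R.
\]
For each $x$, the variables $g^*(x,\xi)$ and $g(x,Y)$ have the same law. The convex sets $K(x,s):=\{y:g(x,y)\le s\}$ satisfy
\[
\lambda K(x,s)+(1-\lambda)K(x',s')\subset K\big(\lambda x+(1-\lambda)x',\lambda s+(1-\lambda)s'\big),\qquad 0\le\lambda\le1.
\]
Ehrhard's inequality states that $\Phi^{-1}(P(Y\in K))$ is concave under Minkowski combinations of nonempty convex sets $K$. It follows that $g^*$ is jointly convex. Replacing $g$ by $g^*$ gives a map in $\cF_d$ of the required form with the same law as $G_l(Z)$. By Lemma \ref{compact}, a subsequence of these maps converges. The limit has the required form and the law of $X$.\hfill$\square$

\medskip
The remaining proofs use a formula of Hu \cite{Hu}, obtained by applying the Gaussian covariance identity twice. For $f\in L^2(\gamma_k)$, let $\tilde f$ be $f$ minus its orthogonal projection onto the affine functions. If $f,g$ are smooth with bounded first and second derivatives, then
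\begin{equation}\label{hu}
E\tilde f(Z)\tilde g(Z)=\int_0^1(1-\alpha)\,E\tr\big(A_f(\alpha,Z)A_g(\alpha,Z)\big)\,d\alpha,
\end{equation}
where $A_f(\alpha,z):=E\nabla^2f(\sqrt\alpha\,z+\sqrt{1-\alpha}\,Z)$. For convex $f$ we have $A_f\succeq0$.

Every convex $f\in L^2(\gamma_k)$ is an $L^2$ limit of convex functions with this regularity: take maxima of finitely many affine minorants and mollify them. The approximations can be chosen even if $f$ is even. Hence $E\tilde f(Z)\tilde g(Z)\ge0$ for all convex $f,g\in L^2(\gamma_k)$, and so
\begin{equation}\label{linear}
\|\tilde f\|_{L^2}\le\|\tilde f+\tilde g\|_{L^2}\le\|f+g-a\|_{L^2}\qquad\text{for every }a\in\R.
\end{equation}

\noindent{\bf Proof of Theorem \ref{whole}.} {\it Part (i).} Let $F$ be the pair of norms in the statement, and let $B^n$ denote the closed Euclidean unit ball. Suppose that $\mu_G=\mu_F$ for a convex map $G$ on $\R^k$. Both coordinates of $F$ are bounded by the Euclidean norm, so \eqref{half} gives
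\[
\Phi(-t|x|)\le\gamma_n\{z:|z|\ge g_i(tx)\}.
\]
Hence $\limsup_{t\to\infty}g_i(tx)/t\le|x|$. By convexity, $G(tx)/t$ converges locally uniformly to a positively homogeneous convex map $G_\infty$. For $y\in\R^2$ we claim that
\begin{equation}\label{ldp}
\lim_{\delta\to0}\limsup_{t\to\infty}\frac2{t^2}\log P\big(|G(Z)/t-y|<\delta\big)=-\inf\{|x|^2:G_\infty(x)=y\}.
\end{equation}
Indeed, if $G_\infty(x)=y$, then for large $t$ the event holds whenever $Z/t$ lies in a fixed small ball around $x$. This gives ``$\ge$''. If $y\notin G_\infty(\rho B^k)$, then for small $\delta$ and large $t$ the event implies $|Z|>\rho t$. This gives ``$\le$''. Formula \eqref{ldp} also holds for $F=F_\infty$, and its left side depends only on the law. Therefore
\[
G_\infty(B^k)=F(B^n).
\]

The first coordinate has a local maximum on $F(B^n)$ at each of the points $y_j:=F(e_j)=(2^{-j},1)$. To see this, note that $\pm e_j$ are the only preimages of $y_j$ in $B^n$. Near them, the first coordinate of $F$ equals $2^{-j}|x_j|\le2^{-j}$.

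Choose $u_j\in B^k$ with $G_\infty(u_j)=y_j$, and let $h$ be the first coordinate of $G_\infty$. Then $u_j$ is a local maximizer of $h$ on $B^k$. Let $p_j$ be a subgradient of $h$ at $u_j$. By homogeneity, $\langle p_j,\cdot\rangle\le h$, with equality at $u_j$. So $u_j$ is also a local maximizer of this nonzero linear function on $B^k$. This forces $|u_j|=1$ and $p_j=2^{-j}u_j$. For $l>j$ we obtain
\[
2^{-j}\langle u_j,u_l\rangle\le h(u_l)=2^{-l},
\]
and hence $|u_j-u_l|\ge1$. The open balls of radius $1/2$ around $u_1,\dots,u_n$ are disjoint and lie in $\frac32B^k$. Comparing volumes gives $n\le3^k$.

\medskip
{\it Part (ii), upper bound.} Let $R=4/\varepsilon$. Divide $Q=[-R,R]^d$ into at most $\lceil16\sqrt d/\varepsilon^2\rceil^d$ cells of diameter at most $\varepsilon/2$. Apply Theorem \ref{main} to the indicators of the cells and to $|x|^21_{Q^c}$. We can couple $G(Z)$ with $X\sim\mu$ so that they either lie in the same cell or both lie outside $Q$. Then
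\[
E|G(Z)-X|^2\le\frac{\varepsilon^2}4+4\int_{Q^c}|x|^2d\mu\le\frac{\varepsilon^2}4+\frac4{R^2}\le\varepsilon^2.
\]

{\it Part (ii), lower bound.} It suffices to treat $d=8$. Let $m$ be a large integer and set
\[
\delta:=m^{-6},\qquad\eta:=m^{-16},\qquad\varepsilon:=m^{-32}.
\]
Below, $O(\cdot)$ refers to $L^2$ norms and has absolute constants. Let $s,t,x_1,\dots,x_m$ be independent standard normal variables. Define
\[
\ell_j(s):=\frac jm s-\frac{j^2}{2m^2},\qquad\ell:=\max_{j\le m}\ell_j,\qquad f^\pm(s,x):=\max_{j\le m}\big(\ell_j(s)\pm\eta x_j\big),
\]
and consider the convex map
\[
F:=\big(s,\,-s,\,t,\,-t,\,f^+(s,x),\,f^-(s,x),\,f^+(t,x),\,f^-(t,x)\big).
\]
Its fourth moment is bounded by an absolute constant. By scaling and the monotonicity of $k_8$, it is enough to prove the following: if $G$ is convex on $\R^k$ and $\|G(Z)-F\|_{L^2}\le\varepsilon$ under some coupling, then $k\ge m-2$.

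Let $j(s)$ be the index that maximizes $\ell_j(s)$. If $s$ is at distance $\rho$ from the $m-1$ break points of $\ell$, then $\ell_{j(s)}(s)$ exceeds all other $\ell_j(s)$ by at least $\rho/m$. Hence the difference $f^\pm(s,x)-\ell(s)\mp\eta x_{j(s)}$, which lies in $[0,2\eta|x|]$, vanishes unless $\rho\le2m\eta|x|$. Given $x$, this event has probability at most $2m^2\eta|x|$. Since $m^2\eta^{3/2}=\eta\delta$, we get
\begin{equation}\label{cells}
f^\pm(s,x)=\ell(s)\pm\eta x_{j(s)}+O(\eta\delta).
\end{equation}

We have $g_1+g_2=O(\varepsilon)$ and $g_3+g_4=O(\varepsilon)$. By \eqref{linear}, both $s$ and $t$ are within $O(\varepsilon)$ of affine functions of $Z$. They are centered and orthonormal, so after a rotation
\[
s=Z_1+O(\varepsilon),\qquad t=Z_2+O(\varepsilon).
\]
As $\ell$ is $1$-Lipschitz, \eqref{cells} gives $g_5+g_6=2\ell(Z_1)+O(\eta\delta)$. Apply \eqref{linear} conditionally on $Z_1$, and use \eqref{cells} once more. This shows that $x_{j(s)}=U+O(\delta)$, and likewise $x_{j(t)}=U'+O(\delta)$, where
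\[
U=a_0(Z_1)+\sum_{i\ne1}a_i(Z_1)Z_i,\qquad U'=b_0(Z_2)+\sum_{i\ne2}b_i(Z_2)Z_i
\]
for some square integrable functions $a_i,b_i$.

Put $\chi_j(s):=(\frac1{2m}-|s-\frac jm|)_+$. This function is $1$-Lipschitz, is bounded by $1$, and vanishes unless $j(s)=j$. We have $\|\chi_j(s)-\chi_j(Z_1)\|_{L^4}\le C\sqrt\varepsilon$, and $x_{j(s)}$ is standard normal. By H\"older's inequality,
\[
\chi_j(s)x_j=\chi_j(Z_1)U+O(\delta),\qquad\chi_l(t)x_l=\chi_l(Z_2)U'+O(\delta).
\]
Therefore
\[
T_{jl}:=E[\chi_j(Z_1)\chi_l(Z_2)UU']=(E\chi_j(s))^2\,1_{\{j=l\}}+O(m^{-6}).
\]
Since $E\chi_j(s)\ge cm^{-2}$, the $m\times m$ matrix $T$ is strictly diagonally dominant for large $m$, and so has rank $m$. On the other hand,
\[
E[UU'\mid Z_1,Z_2]=\big(a_0(Z_1)+a_2(Z_1)Z_2\big)\big(b_0(Z_2)+b_1(Z_2)Z_1\big)+\sum_{i=3}^ka_i(Z_1)b_i(Z_2).
\]
This is a sum of $k+2$ products of a function of $Z_1$ and a function of $Z_2$. Hence ${\rm rank}\,T\le k+2$, and $k\ge m-2$.\hfill$\square$

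\medskip
We turn to norms. The next lemma converts covariance inequalities into trace inequalities.

\begin{lem}\label{even}
Let $(c_{ij})$ be a real $d\times d$ matrix.

\noindent (i) Suppose that $\sum c_{ij}\tr(A_iA_j)\ge0$ for all real positive semidefinite $k\times k$ matrices $A_1,\dots,A_d$. Then $\sum c_{ij}\Cov(g_i(Z),g_j(Z))\ge0$ for all even convex $g_1,\dots,g_d\in L^2(\gamma_k)$.

\noindent (ii) For all real positive semidefinite $k\times k$ matrices $A_1,\dots,A_d$, the matrix $(\tr(A_iA_j))$ is a limit of covariance matrices of $d$ norms of a standard Gaussian vector.
\end{lem}

\begin{proof}
If $g$ is even, then $\tilde g=g-Eg(Z)$. So (i) follows from \eqref{hu} and approximation.

For (ii) we may assume that the $A_i$ are positive definite. Put $a_i=\tr A_i$. For $z=(z^1,\dots,z^m)\in(\R^k)^m$, let
\[
Q_i(z):=\sum_{l=1}^m\langle A_iz^l,z^l\rangle,\qquad\|z\|_{(i)}:=\sqrt{2a_iQ_i(z)}.
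\]
Then
\[
\|Z\|_{(i)}-a_i\sqrt{2m}=\frac{Q_i(Z)-ma_i}{\sqrt{2m}}\cdot\frac2{1+\sqrt{Q_i(Z)/(ma_i)}}.
\]
The first factors are centered, bounded in $L^4$, and have covariance matrix $(\tr(A_iA_j))$. The second factors are bounded and tend to $1$ in probability as $m\to\infty$. This proves (ii).
\end{proof}

A {\it game} consists of finite sets $\mathcal X$ and $\mathcal A$, a rational probability distribution $\nu$ on $\mathcal X^2$ and a function $D:\mathcal X^2\times\mathcal A^2\to\{0,1\}$. The value of an array $p=(p^{xy}_{ab})$ is
\[
{\rm val}(p):=\sum_{x,y,a,b}\nu(x,y)D(x,y,a,b)\,p^{xy}_{ab}.
\]
A {\it measurement} on $\mathbb C^n$ is a family $(M_a)_{a\in\mathcal A}$ of positive semidefinite matrices with sum $I$. We use the main theorem of \cite{MIP} in the following form.

\medskip
\noindent{\bf Theorem B.} {\it There is an algorithm which assigns to each Turing machine a game with the following properties.

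\noindent (a) If the machine halts on the empty input, there are $n$ and measurements $(P^x_a)_a$, $x\in\mathcal X$, consisting of orthogonal projections on $\mathbb C^n$, such that $p^{xy}_{ab}=\frac1n\tr(P^x_aP^y_b)$ has value $1$.

\noindent (b) Otherwise, $p^{xy}_{ab}=\langle\psi,(M^x_a\otimes N^y_b)\psi\rangle$ has value at most $1/2$ for all $n$, all unit vectors $\psi\in\mathbb C^n\otimes\mathbb C^n$ and all measurements $(M^x_a)_a$ and $(N^y_b)_b$.}
\medskip

Part (a) is the usual tracial form of the perfect synchronous strategy constructed in \cite{MIP}. By viewing $\mathbb C^n$ as $\R^{2n}$, we may take its projections to be real.

\medskip
\noindent{\bf Proof of Theorem \ref{norms}.} In this proof $\|\cdot\|_2$ and $\|\cdot\|_4$ are Schatten norms. Given a machine, form its game and set $q:=|\mathcal A|$, $\delta_0:=(36q^2)^{-2}$ and $d:=1+q|\mathcal X|$. Consider $d$ real positive semidefinite matrices $S$ and $A^x_a$ of a common size. Put
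\[
S_x:=\sum_aA^x_a,\qquad w(A):={\rm val}\big((\tr(A^x_aA^y_b))\big).
\]
We examine the inequality
\begin{equation}\label{game}
\frac34\|S\|_2^2+\frac4{\delta_0^2}\sum_x\|S_x-S\|_2^2-w(A)\ge0.
\end{equation}
After relabeling the matrices, it has the form $\sum c_{ij}\tr(A_iA_j)\ge0$, with rational coefficients that can be computed from the machine.

If the machine halts, take $S=I/\sqrt n$ and $A^x_a=P^x_a/\sqrt n$. These matrices have $\|\cdot\|_2\le1$, and the left side of \eqref{game} equals $-1/4$.

Suppose that the machine does not halt. We show that \eqref{game} holds in every size. Let $\delta:=\max_x\|S_x-S\|_2$. Since $\tr(A^x_aA^y_b)\ge0$, we have
\[
w(A)\le\max_{x,y}\tr(S_xS_y)\le(\|S\|_2+\delta)^2.
\]
This settles the case $S=0$. Otherwise we normalize so that $\|S\|_2=1$, and the same bound settles the case $\delta\ge\delta_0$.

Let $\delta<\delta_0$. We can write $A^x_a=S_x^{1/2}M^x_aS_x^{1/2}$, where $(M^x_a)_a$ is a real measurement. Put $B^x_a:=S^{1/2}M^x_aS^{1/2}$. The unit vector $\psi=\sum S_{ij}\,e_i\otimes e_j$ satisfies
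\[
\langle\psi,(M^x_a\otimes M^y_b)\psi\rangle=\tr(SM^x_aSM^y_b)=\tr(B^x_aB^y_b),
\]
so $w(B)\le1/2$ by Theorem B. The perturbation bound for square roots \cite[Theorem X.1.3]{Bhatia} gives
\[
\|S_x^{1/2}-S^{1/2}\|_4\le\big\||S_x-S|^{1/2}\big\|_4\le\sqrt\delta.
\]
By H\"older's inequality, $\|A^x_a-B^x_a\|_2\le3\sqrt\delta$. Moreover, $\|A^x_a\|_2\le2$ and $\|B^x_a\|_2\le1$. Therefore
\[
w(A)\le w(B)+9q^2\sqrt\delta\le\frac34,
\]
and \eqref{game} holds.

By Lemma \ref{even}, inequality \eqref{lin} with these coefficients holds for all norms if and only if the machine does not halt. The halting problem is undecidable, so (i) follows.

For (ii), suppose that a computable $k(d,m)$ exists, and take an integer $m\ge8\sum|c_{ij}|$. If the machine halts, Lemma \ref{even}(ii) and a slight rescaling give norms with variances at most $1$ for which the left side of \eqref{lin} is less than $-1/8$. Then $\sum c_{ij}\Cov(g_i(Z),g_j(Z))<0$ for some even convex functions on $\R^{k(d,m)}$. By Lemma \ref{even}(i), inequality \eqref{game} fails for matrices of size $k(d,m)$. If the machine does not halt, \eqref{game} holds in that size. For a given size, the validity of \eqref{game} is a first-order statement about real numbers, which is decidable by Tarski's theorem. We could thus decide whether the machine halts, a contradiction.\hfill$\square$

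\begin{thebibliography}{99}

\bibitem{Bhatia} R. Bhatia, {\it Matrix Analysis}, Springer, New York, 1997.

\bibitem{Chen} W.-K. Chen, A Gaussian convexity for logarithmic moment generating functions with applications in spin glasses, arXiv:2311.08351.

\bibitem{DMN} A. De, E. Mossel, J. Neeman, Noise stability is computable and approximately low-dimensional, {\it Theory Comput.} 15 (2019).

\bibitem{Dung} N. T. Dung, A variance-sensitive Gaussian concentration inequality, arXiv preprint, 2019.

\bibitem{Ehrhard} A. Ehrhard, Sym\'etrisation dans l'espace de Gauss, {\it Math. Scand.} 53 (1983), 281--301.

\bibitem{Eldan} R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, {\it Geom. Funct. Anal.} 23 (2013), 532--569.

\bibitem{EKZ} R. Eldan, F. Koehler, O. Zeitouni, A spectral condition for spectral gap: fast mixing in high-temperature Ising models, {\it Probab. Theory Related Fields} 182 (2022), 1035--1051.

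\bibitem{FG} M. Fradelizi, O. Gu\'edon, A generalized localization theorem and geometric inequalities for convex bodies, {\it Adv. Math.} 204 (2006), 509--529.

\bibitem{GKR} B. Ghazi, P. Kamath, P. Raghavendra, Dimension reduction for polynomials over Gaussian space and applications, in: {\it 33rd Computational Complexity Conference}, 2018.

\bibitem{HT} S. Heilman, A. Tarter, Dimension-free noninteractive simulation from Gaussian sources, arXiv preprint, 2022.

\bibitem{Hu} Y. Hu, It\^o--Wiener chaos expansion with exact residual and correlation, variance inequalities, {\it J. Theoret. Probab.} 10 (1997), 835--848.

\bibitem{MIP} Z. Ji, A. Natarajan, T. Vidick, J. Wright, H. Yuen, ${\rm MIP}^*={\rm RE}$, {\it Commun. ACM} 64 (2021), no.~11, 131--138; full version: arXiv:2001.04383.

\bibitem{Klartag} B. Klartag, Eldan's stochastic localization and tubular neighborhoods of complex-analytic sets, {\it J. Geom. Anal.} 28 (2018), 2008--2027.

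\bibitem{LP} M. Laurent, T. Piovesan, Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone, {\it SIAM J. Optim.} 25 (2015), 2461--2493.

\bibitem{LS} L. Lov\'asz, M. Simonovits, Random walks in a convex body and an improved volume algorithm, {\it Random Structures Algorithms} 4 (1993), 359--412.

\bibitem{PV} G. Paouris, P. Valettas, A Gaussian small deviation inequality for convex functions, {\it Ann. Probab.} 46 (2018), 1441--1454.

\bibitem{PT} G. Peccati, C. A. Tudor, Gaussian limits for vector-valued multiple stochastic integrals, in: {\it S\'eminaire de Probabilit\'es XXXVIII}, Springer, 2005, 247--262.

\bibitem{SV} J. Sikora, A. Varvitsiotis, Linear conic formulations for two-party correlations and values of nonlocal games, {\it Math. Program.} 162 (2017), 431--463.

\bibitem{Valettas} P. Valettas, On the tightness of Gaussian concentration for convex functions, {\it J. Anal. Math.} 139 (2019), 341--367; arXiv:1706.09446.

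\bibitem{vZ} W. R. van Zwet, {\it Convex Transformations of Random Variables}, Mathematisch Centrum, Amsterdam, 1964.

\end{thebibliography}

\end{document}
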